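# The Inverse Problem for the Optimal Power Flow Operator: Topology from One Jacobian Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC optimal power flow (OPF) operator sends loads to optimal generations. As costs, limits and loads vary, its Jacobian takes finitely many values, and the set of these values depends only on the network. We ask whether the network can be recovered from this set, and show that one entry suffices. Among networks with generic susceptances, the unlabeled set of proportions in which two generators can share an increment of one load determines the entire topology, up to elementary reductions that such data cannot detect. The number of hidden buses is arbitrary and unknown, and every 3-connected network is recovered exactly. The result extends to increments spread over several loads. We also describe all susceptances consistent with the data. For a single load, we characterize the networks whose internal susceptances are determined up to scale.

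## I. Introduction

The DC optimal power flow problem chooses the cheapest generation that serves a given load within generator and line limits. Zhou, Anderson and Low [1] regard its solution as an operator $\mathcal{OPF}$ from loads to generations. They prove that, as the remaining parameters vary, the Jacobian of this operator ranges over a finite set fixed by the graph and the susceptances.

This paper asks the converse question: *does the range of the Jacobian determine the network?*

Consider the smallest nontrivial observation, in which one load increases and two generators respond. Let $\mathcal R$ be the set of possible shares of the increment taken by the first generator. It is a finite set of real numbers with no line labels attached. Only three buses are observed, and the linear response of a network at three buses consists of three numbers, whatever its size. One might therefore expect $\mathcal R$ to reveal little. We prove the following for generic susceptances.

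1. $\mathcal R$ determines the *core* of the network, which is what remains after hanging parts are removed and unobserved two-terminal parts are replaced by single lines. No finer topological information is determined.
2. For an open set of limits, a single dispatch curve of the core displays all of $\mathcal R$.
3. The susceptances consistent with $\mathcal R$ form an explicit family. For a single load, an edge-counting condition decides whether this family is trivial.

These are identifiability results for exact data. We do not give an efficient or noise-tolerant reconstruction algorithm.

### A. Related Work

Earlier studies of the OPF Jacobian go from the network to its sensitivities [1]–[3]. Identification with hidden buses usually starts from the Kron reduction, which is what terminal voltages and currents determine [4]. It identifies radial networks whose hidden buses have degree at least three [4], and critical circular planar networks up to star–triangle transformations [5], [6]. Nguyen and Vu [7] study the parameter directions that it misses. With $k$ terminals it contains only $\binom k2$ numbers. Our result needs three terminals for networks of any size, assumes neither radiality nor planarity, and separates stars from triangles. The extra information comes from congestion.

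Kekatos, Giannakis and Baldick [8] estimate a grid Laplacian from prices observed at its buses. Birge, Hortaçsu and Pavlin [9] recover coefficients of transmission constraints from market outcomes. Our data consist of one ratio of such coefficients per line, and we recover the hidden graph behind them. Rin et al. [10] use rigidity matrices to count the phasor snapshots needed when every bus is measured.

The closest mathematical result is that of Gortler, Theran and Thurston [11]: generic unlabeled edge lengths and the number of vertices determine a globally rigid graph. We borrow their strategy of passing from one generic measurement to a variety and studying its tangent spaces. Our measurements are the edge slopes of a harmonic drawing. Martin [12] studied the slope varieties of unconstrained drawings, but harmonic drawings need not be generic, and our graphs need not be rigid. Slopes alone can also be ambiguous, as Maxwell's reciprocal figures show [13].

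We also use an observation of Abrams and Kenyon [14]: the derivative of the map from conductances to edge energies is a rescaled reflection. Our main new step is to show that the slope variety determines how these energies vary with the slopes, and that this in turn determines the graph.

### B. Article Outline

Section II defines $\mathcal R$ and the core. Section III recovers the topology, and Section IV treats the susceptances. Section V gives examples. The combinatorial proofs are in the appendices.

## II. Background

### Notation

Entrywise products and quotients are written $\mathbf u\circ\mathbf v$ and $\mathbf u/\mathbf v$. The diagonal matrix with diagonal $\mathbf u$ is $[\mathbf u]$. Standard basis vectors are $\mathbf e_i$, and $\mathbf 1_W$ is the indicator of a set $W$. Transposition never involves complex conjugation. Paths have no repeated vertices.

### A. System Model

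Let $\mathcal G(\mathcal V,\mathcal E)$ be a connected loopless graph with $N$ buses and $E$ arbitrarily oriented lines. Buses $1,\dots,N_G$ are generators, where $N_G\ge2$, and the rest are loads. Bus 2 is the angle reference, and vectors of angles and injections omit its entry. Let $\mathbf C$ be the incidence matrix without the row of bus 2. For susceptances $\mathbf b>0$, put $\mathbf B=[\mathbf b]$ and $\mathbf L=\mathbf C\mathbf B\mathbf C^{\mathsf T}$.

A *ramp* is a nonnegative rational vector $\mathbf w$, supported on loads, whose entries sum to one. It is the direction in which demand moves. The main case is a single load, $\mathbf w=\mathbf e_\ell$.

We call $\mathbf b$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $\mathbf b$ is generic. Irrational ramps can be accommodated by replacing $\mathbb Q$ throughout with any countable subfield of $\mathbb R$.

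### B. The Range of the Jacobian

With generations $\mathbf s^g$, loads $\mathbf s^l$ and net injections $\mathbf s$, the DC OPF problem is

$$
\begin{aligned}
\text{minimize}\quad&\mathbf f^{\mathsf T}\mathbf s^g\\
\text{subject to}\quad&\mathbf 1^{\mathsf T}\mathbf s^g=\mathbf 1^{\mathsf T}\mathbf s^l,\qquad
\underline{\mathbf s}^g\le\mathbf s^g\le\overline{\mathbf s}^g,\\
&\underline{\mathbf p}\le\mathbf B\mathbf C^{\mathsf T}\mathbf L^{-1}\mathbf s\le\overline{\mathbf p}.
\end{aligned}\tag{1}
$$

Choose sets $\mathcal S_G$ of generators and $\mathcal S_B$ of lines with $|\mathcal S_G|+|\mathcal S_B|=N_G-1$. Fixing these generations and flows, together with power balance, gives $N_G$ linear equations for $\mathbf s^g$. If the system is nonsingular, let $\mathbf J(\mathcal S_G,\mathcal S_B)$ be the derivative of its solution with respect to $\mathbf s^l$. By [1, Theorem 3], these matrices are exactly the Jacobians of $\mathcal{OPF}$ at nondegenerate costs, limits and loads.

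**Definition 1.** The *sensitivity set* $\mathcal R$ consists of the numbers $\mu$ such that
$$\mathbf J\mathbf w=(\mu,1-\mu,0,\dots,0)^{\mathsf T}$$
for one of these Jacobians, with $\mathbf w$ viewed as a load vector.

When $N_G=2$ and $\mathbf w=\mathbf e_\ell$, this is the set of values of the single entry $\partial s_1^g/\partial s^l_\ell$. Define

$$
\mathbf y=\mathbf C^{\mathsf T}\mathbf L^{-1}\mathbf e_1,\qquad
\mathbf z=\mathbf C^{\mathsf T}\mathbf L^{-1}\mathbf w. \tag{2}
$$

If $y_e\ne0$, we call $m_e=z_e/y_e$ the *slope* of line $e$.

**Lemma 1.** $\mathcal R=\{0,1\}\cup\{m_e: y_e\ne0\}$.

*Proof.* The response $(\mu,1-\mu,0,\dots,0)$ to the ramp changes the flows by $\mathbf B(\mu\mathbf y-\mathbf z)$. Fixing all generators but one gives the values $0$ and $1$. If $y_e\ne0$, fixing generators $3,\dots,N_G$ and line $e$ gives $m_e$.

Conversely, suppose $\mu\notin\{0,1\}$ arises from $(\mathcal S_G,\mathcal S_B)$. Then $1,2\notin\mathcal S_G$, and $\mu y_e=z_e$ on $\mathcal S_B$. Some $e\in\mathcal S_B$ has $y_e\ne0$, since otherwise $(1,-1,0,\dots,0)$ would solve the homogeneous system. ∎

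### C. The Core of a Network

By Lemma 1, generators $3,\dots,N_G$ act like loads that do not ramp. From now on a *network* is a graph with two distinguished buses 1 and 2 and a ramp that vanishes at both. Isomorphisms must fix 1 and 2 and preserve the ramp. The *terminals* are 1, 2 and the buses in the support of $\mathbf w$. All other buses are *hidden*.

**Definition 2.** A network is *reduced* if:

- **(R1)** It has no parallel lines, and buses 1 and 2 have degree one. Their two lines are the *feeders*.
- **(R2)** Every line lies on a path from 1 to 2.
- **(R3)** After deleting at most two buses, every remaining component contains a terminal.

The *core* of a network is obtained by performing Step I and then repeating Steps II and III as long as possible.

- **Step I.** If generator 1 or 2 has degree greater than one, attach a new leaf to its bus and move the generator there. Choose the new susceptances algebraically independent over the old ones.
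- **Step II.** If deleting a bus $u$ leaves a component containing neither 1 nor 2, remove that component and add its total ramp to $w_u$.
- **Step III.** If deleting two buses $u,v$ leaves a terminal-free component adjacent to both, replace that component by a line $(u,v)$ of the same effective susceptance. Merge parallel lines in the same way.

**Proposition 1.** The core is reduced and has the same sensitivity set as the network. Its susceptances are generic if the original ones are. Two networks with isomorphic cores produce the same collection of sensitivity sets as their susceptances vary.

*Proof.* See Appendix A. ∎

## III. Recovering the Topology

### A. Uniqueness

Proposition 1 shows that $\mathcal R$ cannot reveal more of the topology than the core. Our main result is that it reveals the whole core.

**Theorem 1.** Suppose two networks, each with generic susceptances, have the same sensitivity set. Then their cores are isomorphic, by an isomorphism that matches lines of equal slope.

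The networks may have different sizes and different ramps, and no independence between their two susceptance vectors is assumed. Hence there is one function of a finite set of real numbers that returns the correct core for every network and almost every choice of susceptances. The theorem also shows that the core does not depend on the order of the reduction steps.

**Corollary 1.** Within each of the following classes, and among generic susceptances, $\mathcal R$ determines the graph, the positions of generators 1 and 2, and the ramp:

1. simple 3-connected graphs with a single ramping load;
2. simple 2-connected graphs in which every bus other than 1 and 2 ramps.

*Proof.* In both cases Step I already produces a reduced network. The original graph is the core with its two leaves removed. ∎

### B. Slopes and Energies

The proof of Theorem 1 uses five lemmas. Throughout this subsection the networks are reduced, and we regard (2) as rational functions of $\mathbf b\in\mathbb C^E$.

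Call $\mathbf b$ *regular* if $\mathbf L$ is invertible, all $b_e$ and $y_e$ are nonzero, and the slopes are pairwise distinct.

**Lemma 2.** The regular vectors form a nonempty Zariski open set that contains every generic vector.

*Proof.* See Appendix B. ∎

The feeders have slopes $0$ and $1$. For generic $\mathbf b$, therefore, $\mathcal R$ has exactly one element for each line.

The *slope variety* $\mathcal X\subseteq\mathbb C^E$ is the Zariski closure of $\{\mathbf m(\mathbf b):\mathbf b\text{ regular}\}$. It is irreducible and defined over $\mathbb Q$. We also define the *energy vector* $\boldsymbol\nu$ and two matrices:

$$
\boldsymbol\nu=\mathbf b\circ\mathbf y\circ\mathbf y,\qquad
\mathbf Y=\mathbf C^{\mathsf T}\mathbf L^{-1}\mathbf C,\qquad
\mathbf O=\mathbf I-2\mathbf B\mathbf Y.
$$

Since $\mathbf C\mathbf B\mathbf Y=\mathbf C$, the matrix $\mathbf B\mathbf Y$ is idempotent with kernel $\ker\mathbf C$. Also $\mathbf Y\mathbf B\mathbf y=\mathbf y$ and $\mathbf Y\mathbf B\mathbf z=\mathbf z$. Hence

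$$
\mathbf O^2=\mathbf I,\qquad \ker(\mathbf O-\mathbf I)=\ker\mathbf C,\qquad \mathbf O\mathbf B\mathbf y=-\mathbf B\mathbf y. \tag{3}
$$

Part (a) below is the fixed-injection form of [14, Theorem 9]. Part (b) expresses reciprocity.

**Lemma 3.** At a regular vector the following hold.

(a) If $\mathbf s$ is fixed and $\mathbf u=\mathbf C^{\mathsf T}\mathbf L^{-1}\mathbf s$, then
$$
d\mathbf u=-\mathbf Y[\mathbf u]\,d\mathbf b,\qquad
d(\mathbf b\circ\mathbf u\circ\mathbf u)=[\mathbf u]\mathbf O[\mathbf u]\,d\mathbf b. \tag{4}
$$
In particular, $\partial\boldsymbol\nu/\partial\mathbf b$ is invertible.

(b) $\sum_e\nu_e\,dm_e=0$.

*Proof.* The first formula in (4) follows from $d\mathbf L^{-1}=-\mathbf L^{-1}\mathbf C[d\mathbf b]\mathbf C^{\mathsf T}\mathbf L^{-1}$. The product rule gives the second. For $\mathbf u=\mathbf y$, all three factors of $[\mathbf y]\mathbf O[\mathbf y]$ are invertible.

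The sum in (b) is $\mathbf y^{\mathsf T}\mathbf B\,d\mathbf z-\mathbf z^{\mathsf T}\mathbf B\,d\mathbf y$. By (4), both terms equal $-\sum_e y_ez_e\,db_e$. ∎

Thus the energies, although unobserved, are normal to the slope variety. The next lemma shows that they fill out its normal spaces. Primes refer to a second reduced network whose lines carry the same labels.

**Lemma 4.** If $\mathcal X=\mathcal X'$, there is a biholomorphism $h$ between nonempty open sets of regular vectors such that
$$
\mathbf m'(h(\mathbf b))=\mathbf m(\mathbf b),\qquad \boldsymbol\nu'(h(\mathbf b))=\boldsymbol\nu(\mathbf b). \tag{5}
$$

*Proof.* Let $\Lambda$ be the set of pairs $(\mathbf m,\boldsymbol\nu)$ such that $\mathbf m$ is a smooth point of $\mathcal X$ and $\boldsymbol\nu$ annihilates $T_{\mathbf m}\mathcal X$. This conormal bundle is a smooth irreducible variety of dimension $E$.

By generic smoothness, there is a nonempty Zariski open set of regular $\mathbf b$ on which $\mathbf m(\mathbf b)$ is a smooth point and $d\mathbf m$ maps onto its tangent space. On this set, Lemma 3(b) shows that $\Phi(\mathbf b)=(\mathbf m(\mathbf b),\boldsymbol\nu(\mathbf b))$ lies in $\Lambda$.

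By Lemma 3(a), $d\Phi$ is injective. The dimensions agree, so $\Phi$ is a local biholomorphism into $\Lambda$. Its image is constructible and has full dimension, so it contains a nonempty Zariski open subset of $\Lambda$. The same holds for $\Phi'$. Since $\Lambda$ is irreducible, the two images meet. Near a common value, take $h=(\Phi')^{-1}\circ\Phi$. ∎

**Lemma 5.** Let $h$ be as in Lemma 4, evaluate primed quantities at $\mathbf b'=h(\mathbf b)$, and put $\mathbf A=[\mathbf y'/\mathbf y]$. Then
$$
\ker\mathbf C=\mathbf A\ker\mathbf C',\qquad
\mathbf B\mathbf y=\mathbf A\mathbf B'\mathbf y',\qquad
\mathbf B\mathbf z=\mathbf A\mathbf B'\mathbf z'. \tag{6}
$$

*Proof.* By (5), $\mathbf z'=\mathbf A\mathbf z$ and $\mathbf B'=\mathbf B\mathbf A^{-2}$. This gives the last two identities.

Let $\mathbf H$ be the derivative of $h$. We first show that $\mathbf H$ is diagonal. Fix a base point and a line $k$, and let the constant $\mu$ be the value of $m_k$ there. The vectors
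$$
\mathbf u=\mathbf z-\mu\mathbf y,\qquad \mathbf u'=\mathbf z'-\mu\mathbf y'=\mathbf A\mathbf u
$$
are responses to fixed injections, so (4) applies to both. They satisfy
$$
\mathbf b'\circ\mathbf u'\circ\mathbf u'=\mathbf b\circ\mathbf u\circ\mathbf u \tag{7}
$$
identically in $\mathbf b$. At the base point, $\mathbf u$ and $\mathbf u'$ vanish on line $k$ and on no other line, because the slopes are distinct.

Let a dot denote $\partial/\partial b_k$ at the base point. Since $[\mathbf u]\mathbf e_k=\mathbf 0$, (4) shows that $\dot{\mathbf u}=\mathbf 0$ and that the right side of (7) has derivative zero. It also follows that
$$\dot u'_k=\dot A_{kk}u_k+A_{kk}\dot u_k=0.$$

Put $\mathbf q=[\mathbf u']\mathbf H\mathbf e_k$, so that $q_k=0$ and $\dot{\mathbf u}'=-\mathbf Y'\mathbf q$. Differentiating the left side of (7) gives $[\mathbf u']\mathbf O'\mathbf q=\mathbf 0$. Hence $(\mathbf O'\mathbf q)_e=0$ for $e\ne k$. The remaining entry is
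$$(\mathbf O'\mathbf q)_k=q_k+2b'_k\dot u'_k=0.$$
As $\mathbf O'$ is invertible, $\mathbf q=\mathbf 0$. Therefore $H_{ek}=0$ for all $e\ne k$.

Next, differentiate the second identity in (5):
$$[\mathbf y]\mathbf O[\mathbf y]=[\mathbf y']\mathbf O'[\mathbf y']\mathbf H.$$
Since $\mathbf H$ is diagonal, this says $\mathbf O=\mathbf A\mathbf O'\mathbf A\mathbf H$. By (3) and $\mathbf B\mathbf y=\mathbf A\mathbf B'\mathbf y'$, both $\mathbf O$ and $\mathbf A\mathbf O'\mathbf A^{-1}$ send $\mathbf B\mathbf y$ to $-\mathbf B\mathbf y$. Thus the diagonal matrix $\mathbf A\mathbf H-\mathbf A^{-1}$ annihilates $\mathbf B\mathbf y$, which has no zero entry. Consequently
$$\mathbf O=\mathbf A\mathbf O'\mathbf A^{-1}.$$
Comparing fixed spaces by means of (3) proves the first identity in (6). ∎

The cycle space determines a graph only up to Whitney's 2-isomorphisms [15]. Nonnegativity of the ramp removes this ambiguity.

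**Lemma 6.** If two reduced networks satisfy (6), the identification of their lines is induced by an isomorphism of networks.

*Proof.* See Appendix C. ∎

*Proof (Theorem 1).* By Proposition 1, we may assume that both networks are reduced. By Lemmas 1 and 2, they have the same number of lines, and we can label the lines so that $\mathbf m(\mathbf b)=\mathbf m'(\mathbf b')$.

Because $\mathbf b$ is generic, a polynomial over $\mathbb Q$ vanishes at this point exactly when it vanishes on $\mathcal X$. Because $\mathbf b'$ is generic, the same is true of $\mathcal X'$. Both varieties are defined over $\mathbb Q$, so $\mathcal X=\mathcal X'$. Lemmas 4, 5 and 6 now give the isomorphism. ∎

### C. A Single Dispatch Curve

Definition 1 allows different limits for different elements of $\mathcal R$. In fact one operator can display all of them.

**Proposition 2.** Consider a reduced network with two generators, generic susceptances and a base load $\mathbf s^l_0>0$. There is a nonempty open set of limits such that, whenever $f_1<f_2$, the function
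$$t\mapsto\mathcal{OPF}_1(\mathbf s^l_0+t\mathbf w)$$
has exactly $E$ linear pieces, whose slopes are the elements of $\mathcal R$.

*Proof.* Split the base load equally between the generators, and let $\gamma$ be the change in the output of generator 1. The flows change by $\mathbf B(\gamma\mathbf y-t\mathbf z)$. Choose the limits of line $e$ to impose
$$|\gamma-m_et|\le\varepsilon\sqrt{1+m_e^2}.$$
The slopes are distinct, so these strips intersect in a $2E$-gon circumscribed about the disc of radius $\varepsilon$.

For small $\varepsilon$, all loads and generations on this polygon are positive. Choose positive generator limits that are slack on it. Since $f_1<f_2$, the optimum maximizes $\gamma$ and traces the $E$ upper sides. Small changes in the limits translate the sides without removing any. ∎

## IV. Recovering the Susceptances

Fix a reduced network with $E>2$ and a generic $\mathbf b>0$. Define
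$$\mathcal F=\{\tilde{\mathbf b}>0:\mathbf m(\tilde{\mathbf b})\text{ is defined and equals }\mathbf m(\mathbf b)\}.$$
By Theorem 1, every generic vector with the same sensitivity set belongs to $\mathcal F$ after an automorphism of the network.

Neither a common scale factor nor the two feeder susceptances affect any flow. We say that the susceptances are *determined* if every member of $\mathcal F$ is proportional to $\mathbf b$ on the lines other than the feeders.

Draw bus 2 at the origin and every other bus $v$ at
$$\mathbf x_v=\big((\mathbf L^{-1}\mathbf e_1)_v,\ (\mathbf L^{-1}\mathbf w)_v\big).$$
Line $e$ then has edge vector $(y_e,z_e)$ and geometric slope $m_e$. In the language of rigidity theory [16], the *parallel redrawings* and *self-stresses* of this drawing are the real vector spaces
$$
\begin{aligned}
\mathcal P&=\{\boldsymbol\alpha:\ \boldsymbol\alpha\circ\mathbf y,\ \boldsymbol\alpha\circ\mathbf z\in\operatorname{im}\mathbf C^{\mathsf T}\},\\
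\mathcal Z&=\{\boldsymbol\sigma:\ \boldsymbol\sigma\circ\mathbf y,\ \boldsymbol\sigma\circ\mathbf z\in\ker\mathbf C\}.
\end{aligned}
$$

**Theorem 2.** The set $\mathcal F$ consists of the positive vectors $(\mathbf b+\boldsymbol\sigma)/\boldsymbol\alpha$, where $\boldsymbol\sigma\in\mathcal Z$ and $\boldsymbol\alpha\in\mathcal P$ has no zero entry. Its dimension is
$$2N-2-E+2\dim\mathcal Z.$$
The susceptances are determined if and only if $\mathcal Z=\{\mathbf 0\}$ and $E=2N-5$.

*Proof.* If $\tilde{\mathbf b}\in\mathcal F$, then $\boldsymbol\alpha=\tilde{\mathbf y}/\mathbf y$ lies in $\mathcal P$. The two systems have the same injections, so $\boldsymbol\sigma=\tilde{\mathbf b}\circ\boldsymbol\alpha-\mathbf b$ lies in $\mathcal Z$.

Conversely, let $\tilde{\mathbf b}=(\mathbf b+\boldsymbol\sigma)/\boldsymbol\alpha>0$. Then $\boldsymbol\alpha\circ\mathbf y$ and $\boldsymbol\alpha\circ\mathbf z$ are vectors of angle differences whose flows under $\tilde{\mathbf b}$ have injections $\mathbf e_1$ and $\mathbf w$. They therefore equal $\tilde{\mathbf y}$ and $\tilde{\mathbf z}$. This identifies $\mathcal F$ with a nonempty open subset of $\mathcal P\times\mathcal Z$.

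The linear map
$$(\boldsymbol\phi,\boldsymbol\psi)\mapsto\mathbf y\circ\mathbf C^{\mathsf T}\boldsymbol\psi-\mathbf z\circ\mathbf C^{\mathsf T}\boldsymbol\phi$$
from $\mathbb R^{2N-2}$ to $\mathbb R^E$ has kernel isomorphic to $\mathcal P$ and image $\mathcal Z^\perp$. Hence $\dim\mathcal P=2N-2-E+\dim\mathcal Z$, which gives the dimension of $\mathcal F$.

Finally, $\mathcal P$ contains the three-dimensional space of vectors that are constant off the feeders. The susceptances are determined exactly when this space is all of $\mathcal P$ and $\mathcal Z=\{\mathbf 0\}$. ∎

When $\mathcal Z=\{\mathbf 0\}$, the flows $\mathbf B\mathbf y$ and $\mathbf B\mathbf z$ are constant on $\mathcal F$. The distribution factors of the hidden lines are then recovered even if their susceptances are not.

For a single load, the criterion is combinatorial. A graph on $n$ vertices is a *rigidity circuit* if it has $2n-2$ edges and every proper subgraph on $r\ge2$ vertices has at most $2r-3$ edges.

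**Theorem 3.** Let $\mathbf w=\mathbf e_\ell$. Form a graph $\mathcal H$ by merging buses 1 and 2 into one vertex $o$ and adding the edge $(o,\ell)$. The susceptances are determined if and only if $\mathcal H$ is a rigidity circuit.

*Proof.* See Appendix D. ∎

Wheels are rigidity circuits. So there are arbitrarily large networks in which one Jacobian entry determines both the graph and all ratios of non-feeder susceptances.

## V. Illustrative Examples

*Star and triangle.* Let the feeders end at buses $a$ and $c$, and let $\ell$ be the only ramping load. If $a,c,\ell$ are the tips of a star, the core is a path with two lines and $\mathcal R=\{0,1\}$. If they form a triangle with reactances $r_e=1/b_e$, then $\mathcal R$ also contains
$$
m_{ac}=\frac{r_{c\ell}}{r_{a\ell}+r_{c\ell}},\qquad
m_{a\ell}=-\frac{r_{c\ell}}{r_{ac}},\qquad
m_{c\ell}=1+\frac{r_{a\ell}}{r_{ac}}.
$$
The two networks can have the same Kron reduction, but $\mathcal R$ separates them. For the triangle, $\mathcal H=K_4$, and the slopes give the reactance ratios, as Theorem 3 predicts.

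*The IEEE 9-bus network.* Take the network used in [1], and let buses 5, 7 and 9 ramp equally. The reduction removes buses 3 and 6, leaving two feeders and the ring $4,5,7,8,9$. Let $\pi$ and $\eta$ be the entries of $\mathbf B\mathbf y$ and $\mathbf B\mathbf z$ on the line from 4 to 5. The ring has slopes
$$
\frac{\eta}{\pi},\quad\frac{\eta+1/3}{\pi},\quad\frac{\eta+2/3}{\pi},\quad
\frac{-\eta}{1-\pi},\quad\frac{1/3-\eta}{1-\pi}.
$$
Here $\dim\mathcal F=5$, so the data fix only two functions of the seven susceptances. By Theorem 1, they still fix the core and the ramp.

*Both networks must be generic.* Give the triangle unit susceptances and the ramp $(w_a,w_\ell,w_c)=(2/5,1/5,2/5)$. Then
$$\mathcal R=\{0,\ 1/5,\ 1/2,\ 4/5,\ 1\}.$$
A path from 1 to 2 whose four interior buses have ramps $1/5,3/10,3/10,1/5$ has the same set for every choice of susceptances. So genericity of one network does not suffice in Theorem 1, even when both are reduced and have equally many lines.

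## VI. Conclusion

For generic susceptances, the values of one entry of the OPF Jacobian determine the core of the network and no finer topological information. Parallel redrawings and self-stresses account for all the remaining ambiguity in the susceptances. Exact dispatch data can thus disclose structure that Kron reduction conceals.

Three questions remain open: the complexity of reconstruction, the numerical precision it requires, and how much can be inferred when only some lines ever become congested.

## Appendix A: Proof of Proposition 1

Steps II and III decrease $N+E$, so the procedure terminates. Both steps keep the generators as leaves with zero ramp. If a line lies on no path from 1 to 2, its block is off the path between them in the block tree, and Step II applies. A violation of (R3), or a pair of parallel lines, allows Step II or III. The final network is therefore reduced.

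No step changes $(y_e,z_e)$ on a retained line. Step I adds lines of slope $0$ or $1$, and Step II removes lines with $y_e=0$. In Step III, the pair $(y_e,z_e)$ on each removed line is a multiple of the pair on the new line, and at least one of the multipliers is nonzero. By Lemma 1, $\mathcal R$ is unchanged.

Each core susceptance is a positive rational function, homogeneous of degree one, of susceptances present after Step I. Different core lines use disjoint sets of variables, so algebraic independence is preserved. Scaling these sets separately realizes any positive values on the non-feeder lines of the core. Feeder susceptances do not affect $\mathcal R$, which proves the last claim. ∎

## Appendix B: Proof of Lemma 2

It suffices to show that none of the rational functions $y_e$ and $y_ez_k-y_kz_e$, for $e\ne k$, is identically zero.

Identify lines with columns of $\mathbf C$. If $\mathbf b$ is the indicator of a spanning tree, then $\mathbf L$ is invertible. The tree entries of $\mathbf y$ and $\mathbf z$ are then the coordinates of $\mathbf e_1$ and $\mathbf w$ in the basis formed by the tree. By (R2), some tree contains a path from 1 to 2 through $e$, and it gives $y_e\ne0$.

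For the second function, we need a set $F\subseteq\mathcal E\setminus\{e,k\}$ such that both $F\cup\{e,k\}$ and $F\cup\{\mathbf e_1,\mathbf w\}$ are bases of $\mathbb R^{N-1}$. Both added pairs are linearly independent.

Edmonds' theorem [17] states that the largest common independent set of two matroids has size $\min\{r_1(S_1)+r_2(S_2)\}$, taken over partitions $S_1\sqcup S_2$ of the ground set. Apply it in the quotients by the two pairs. The set $F$ exists provided that
$$
\operatorname{rank}\mathcal E_1+\operatorname{rank}(\mathcal E_2\cup\{\mathbf e_1,\mathbf w\})\ge N+1 \tag{8}
$$
for every partition $\mathcal E=\mathcal E_1\sqcup\mathcal E_2$ with $e,k\in\mathcal E_1$.

Let $\bar{\mathcal G}$ be $\mathcal G$ with an extra line $(1,2)$, whose column is $\mathbf e_1$. By (R2), $\bar{\mathcal G}$ is 2-connected. Let $\bar{\mathcal E}_2$ be $\mathcal E_2$ together with this line. Consider the two subgraphs formed by $\mathcal E_1$ and $\bar{\mathcal E}_2$, without isolated buses. If they share $n$ buses and have $c$ components in total, then
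$$\operatorname{rank}\mathcal E_1+\operatorname{rank}\bar{\mathcal E}_2=N+n-c.$$
By 2-connectivity, each component contains at least two shared buses. Each shared bus lies in exactly two components, so $n\ge c$.

Suppose (8) fails. Then $n=c$ and $\mathbf w\in\operatorname{span}\bar{\mathcal E}_2$. The latter means that $\mathbf w$ sums to zero on each component of $(\mathcal V,\bar{\mathcal E}_2)$ not containing bus 2. Since $\mathbf w\ge0$, all terminals lie in the component $K$ that contains 1 and 2.

Since $n=c$, the component $K$ has exactly two shared buses $u,v$. Lines not belonging to $K$ can meet it only at $u$ and $v$. The lines $e,k$ are not parallel, so one of them has an endpoint outside $K$. After deleting $u$ and $v$, that endpoint lies in a terminal-free component, contradicting (R3). ∎

## Appendix C: Proof of Lemma 6

Add the line $(1,2)$ to both graphs as in Appendix B, and write $\bar{\mathbf C}=(\mathbf C\ \ \mathbf e_1)$. Its kernel is spanned by $\ker\mathbf C\times\{0\}$ and $(\mathbf B\mathbf y,-1)$. Thus (6) gives
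$$\ker\bar{\mathbf C}=\operatorname{diag}(\mathbf A,1)\ker\bar{\mathbf C}'.$$
The nonzero vectors of minimal support in these kernels are the multiples of signed cycle indicators. Every line lies on a cycle through the added line, so every diagonal entry of $\mathbf A$ is $\pm1$. After reorienting lines of $\mathcal G'$, we may assume $\mathbf A=\mathbf I$.

Now $\bar{\mathbf C}$ and $\bar{\mathbf C}'$ have full row rank and equal kernels. Hence $\bar{\mathbf C}=\mathbf Q^{\mathsf T}\bar{\mathbf C}'$ for a real invertible matrix $\mathbf Q$, and the augmented graphs have the same spanning trees. By (6),
$$\mathbf Q^{\mathsf T}\mathbf e_1=\mathbf e_1,\qquad \mathbf Q^{\mathsf T}\mathbf w'=\mathbf w. \tag{9}$$
It remains to show that $\mathbf Q$ is a permutation matrix.

For a set $W$ of buses not containing 2, put $\rho(W)=(\mathbf e_1+\mathbf w)^{\mathsf T}\mathbf 1_W$, and define $\rho'$ likewise. This weight is nonnegative, and it is positive exactly when $W$ contains a terminal.

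Given a common spanning tree and a line $e$ in it, let $W_e$ and $W'_e$ be the sets that deleting $e$ separates from bus 2 in the two trees. Up to sign, $\mathbf 1_{W'_e}$ is the only angle vector with a unit difference across $e$ and zero difference across all other tree lines. Therefore
$$\mathbf Q\mathbf 1_{W_e}=\pm\mathbf 1_{W'_e}. \tag{10}$$
If $W_e$ contains a terminal, (9) forces the positive sign and gives $\rho'(W'_e)=\rho(W_e)$.

Fix a bus $v\ne2$. Since $\bar{\mathcal G}-v$ is connected, $v$ is a leaf of some spanning tree. By (10), $\mathbf Q\mathbf e_v$ is plus or minus an indicator vector. The sign is positive if $v$ is a terminal.

Suppose $v$ is hidden. By (R3) and Menger's theorem, three paths that meet only at $v$ join it to distinct terminals. Since $\bar{\mathcal G}-v$ is connected, they extend to a spanning tree in which $v$ has degree three. Let $e$ be the tree line at $v$ leading toward bus 2, and let $j,k$ be the other two. Then $W_e=\{v\}\sqcup W_j\sqcup W_k$, and all three sets $W_e,W_j,W_k$ contain terminals. So
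$$\mathbf Q\mathbf e_v=\mathbf 1_{W'_e}-\mathbf 1_{W'_j}-\mathbf 1_{W'_k}.$$

Let $v'$ be the endpoint of $e$ in $W'_e$. If $v'\in W'_j$, then $W'_e\subseteq W'_j$, and so $\rho(W_e)\le\rho(W_j)$. This contradicts $\rho(W_e)=\rho(W_j)+\rho(W_k)$. Likewise $v'\notin W'_k$. Hence $(\mathbf Q\mathbf e_v)_{v'}=1$, and the sign is again positive.

Thus $\mathbf Q$ has entries in $\{0,1\}$. By symmetry so does $\mathbf Q^{-1}$, and therefore $\mathbf Q$ is a permutation matrix. Together with (9), this is the required isomorphism. ∎

## Appendix D: Proof of Theorem 3

Let $t_1,t_2$ be the neighbors of buses 1 and 2, and put $\mathcal G_0=\mathcal H-o$. The graph $\mathcal H$ has $n=N-1$ vertices and $E+1$ edges. Thus $E=2N-5$ says exactly that $\mathcal H$ has $2n-2$ edges.

*The graph $\mathcal H$ is simple and 3-connected.* If $t_1=t_2$, then (R2) gives $E=2$. If $\ell$ equals one of them, then (R3) leaves only the path $1,t_1,t_2,2$, whose hidden bus violates (R3). So $t_1,t_2,\ell$ are distinct, and $\mathcal H$ is simple.

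After deleting two vertices other than $o$, every remaining vertex is joined to $o$, by (R3). Now suppose $\mathcal G_0-u$ is disconnected. By (R3), each component contains one of $t_1,t_2,\ell$, so some component contains exactly one. If that vertex is $\ell$, then (R2) fails. If it is $t_i$, then deleting $u$ and bus $i$ violates (R3).

*Necessity.* Suppose the susceptances are determined. By Theorem 2, $\mathcal Z=\{\mathbf 0\}$ and $\mathcal H$ has $2n-2$ edges.

Assign the direction $(y_e,z_e)$ to each line and the direction $(0,1)$ to $(o,\ell)$. The edges from $o$ to $t_1,t_2,\ell$ then have directions $(1,0),(1,1),(0,1)$. Extend the drawing $\mathbf x$ of $\mathcal G_0$ by placing $o$ at $(\tau,\tau)$, where $\tau=(\mathbf L^{-1})_{1\ell}$. By symmetry of $\mathbf L$, every edge vector is a multiple of its assigned direction.

Call an $\mathbb R^2$-valued circulation on $\mathcal H$ *aligned* if its value on each edge is a multiple of that edge's direction. The flows $b_e(y_e,z_e)$, together with $(0,1)$ from $o$ to $\ell$, form an aligned circulation that vanishes nowhere.

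Suppose a proper subgraph on $r\ge2$ vertices has at least $2r-2$ edges. Requiring its edges to follow their directions imposes one linear equation per edge on $2r$ coordinates. The solutions include the translations and $\mathbf x$. The drawing $\mathbf x$ is nonconstant on the subgraph, because the subgraph contains a cycle and hence an edge of $\mathcal G_0$. The equations therefore have rank at most $2r-3$ and are dependent. Rotating a dependency by a right angle gives a nonzero aligned circulation supported on the subgraph.

Balance at $o$ fixes the three values there up to a common factor. Subtracting a multiple of the nowhere-zero circulation therefore gives an aligned circulation supported on $\mathcal G_0$. It is nonzero because the subgraph is proper. This is a nonzero element of $\mathcal Z$, a contradiction. So $\mathcal H$ is a rigidity circuit.

*Sufficiency.* Suppose $\mathcal H$ is a rigidity circuit. A self-stress of a drawing is a real edge weighting whose Laplacian annihilates both coordinate vectors. We use three published results about drawings in the plane.

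- A graph whose subgraphs on $r\ge2$ vertices have at most $2r-3$ edges has no nonzero self-stress in a generic drawing [18].
- A 3-connected rigidity circuit is generically globally rigid [19].
- A generically globally rigid graph on $n\ge4$ vertices has, in a generic drawing, a self-stress whose Laplacian has rank $n-3$ [20].

Choose such a drawing $\mathbf q$ of $\mathcal H$, with self-stress $\boldsymbol\omega$ and Laplacian $\boldsymbol\Omega$. The kernel of $\boldsymbol\Omega$ consists of the affine functions of $\mathbf q$. The three weights at $o$ are nonzero. Otherwise balance would make all three vanish, and the non-affine function $\mathbf e_o$ would lie in the kernel.

Let $\boldsymbol\Omega_0$ be the Laplacian of $\mathcal G_0$ with weights $\boldsymbol\omega$. Applied to the two coordinates of $\mathbf q$, it gives two independent vectors that are supported on $\{t_1,t_2,\ell\}$ and sum to zero. After an invertible linear change of coordinates, these vectors are $\mathbf e_{t_1}-\mathbf e_{t_2}$ and $\mathbf e_\ell-\mathbf e_{t_2}$.

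Any $\boldsymbol\theta\in\ker\boldsymbol\Omega_0$ is orthogonal to both, so it takes a single value on $t_1,t_2,\ell$. Extending $\boldsymbol\theta$ by that value at $o$ gives an element of $\ker\boldsymbol\Omega$. An affine function that is constant on three noncollinear points is constant. Hence $\ker\boldsymbol\Omega_0$ contains only the constants.

Now take the possibly signed susceptances $\boldsymbol\omega$ on $\mathcal G_0$ and $1$ on the feeders. At this vector $\mathbf L$ is invertible, and on $\mathcal G_0$ the pairs $(y_e,z_e)$ are the edge vectors of $\mathbf q$. By [18], $\mathcal G_0$ has no nonzero self-stress. The feeders are bridges with $y_e\ne0$, so they carry none either. Thus $\mathcal Z=\{\mathbf 0\}$ at this vector.

This is a full-rank condition on a matrix of rational functions over $\mathbb Q$, so it holds at every generic $\mathbf b$. Theorem 2 completes the proof. ∎
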